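# The exact constraint qualification for the single-loop augmented Lagrangian method with a fixed penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** The single-loop augmented Lagrangian method (ALM) alternates one projected gradient step with the classical multiplier update. We determine when it solves nonconvex problems with a fixed penalty. The constraints are $c(u)-b\in S$ and $u\in C$, with $c$ smooth, $S$ closed convex and $C$ compact convex, and they satisfy Robinson's condition. We prove that one choice of parameters works for all normalized smooth objectives, all small $b$ and all nearly feasible starting points if and only if the projection onto the feasible set is Lipschitz continuous in $b$. In that case the method needs $O(\varepsilon^{-2})$ iterations, also with mini-batch gradients. Otherwise, for every admissible choice of parameters, some problem has an open set of runs that stay away from all KKT pairs. For nonlinear programs, the condition is exactly the relaxed constant rank constraint qualification. Under the Mangasarian–Fromovitz condition alone, the worst-case residual attainable with penalty $\rho$ is of exact order $\rho^{-1/2}$.

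**Keywords** Nonconvex optimization · Augmented Lagrangian · Constraint qualification · Constant rank · Iteration complexity

**Mathematics Subject Classification (2020)** 65K05 · 90C26 · 90C30 · 90C31 · 90C46

## 1 Introduction

Nonlinear programs with equality, inequality, second-order cone or semidefinite constraints all take the form

$$\text{minimize } h(u)\quad\text{subject to } c(u)-b\in S,\ u\in C, \tag{1.1}$$

where $h$ and $c$ are smooth and possibly nonconvex, and $S$ and $C$ are closed convex sets. The method of Hestenes and Powell [7, 15] treats (1.1) by alternately minimizing an augmented Lagrangian and updating a multiplier. Its main advantage over a penalty method is that the penalty parameter need not tend to infinity. For nonconvex problems, however, standard complexity analyses such as [10, 21] let this parameter grow with the required accuracy.

Papadimitriou and Vũ [14] study a version that takes a single projected mini-batch gradient step between multiplier updates. They aim at $O(\varepsilon^{-2})$ iterations with a bounded penalty and nonlinear inequality constraints, under a regularity condition that they relate to the Mangasarian–Fromovitz constraint qualification (MFCQ). Their guarantees are conditional on properties of the generated iterates, stepsizes and penalties. This leaves open a question about the problem data: *for which constraints does the single-loop iteration work with a bounded penalty?*

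Sufficient conditions are known for related methods. They cover linear constraints [25], equality constraints with independent gradients [11], and inequality constraints with independent gradients and strict complementarity [26]. To our knowledge, no condition was known to be both necessary and sufficient.

**Contribution:** We answer the question for the iteration of [14] with constant parameters.

- Under Robinson's condition, which is MFCQ for (1.1), a fixed penalty suffices uniformly in $h$ and in small $b$ **if and only if** the projection onto the feasible set is Lipschitz continuous in $b$ (Theorem 1). The sets $S$ and $C$ need not be polyhedral, smooth or semialgebraic. Either the squared KKT residuals are always summable for large penalties, or every admissible choice of parameters fails on an open set of starting points for some problem.
- For nonlinear programs, the condition is equivalent to the relaxed constant rank constraint qualification (Theorem 2).
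- Under Robinson's condition alone, the method reaches a residual $O(\rho^{-1/2})$ (Theorem 3). One polynomial problem in four variables shows that this order is sharp for all large $\rho$ (Proposition 1).

**Structure:** Section 2 states the problem and the projection condition. Section 3 describes the algorithm. Section 4 proves the characterization, and Section 5 derives the complexity bounds. Section 6 discusses earlier work.

## 2 Preliminaries

**Problem 1** Let $C\subset\mathbb R^K$ be compact and convex, let $S\subset\mathbb R^m$ be closed and convex, and let $c\colon\mathbb R^K\to\mathbb R^m$ have a locally Lipschitz Jacobian $J$. Fix $L>0$. Let $\mathcal F$ be the class of differentiable functions on $\mathbb R^K$ whose gradient is bounded by $L$ and $L$-Lipschitz on $C$. Given $h\in\mathcal F$ and $b\in\mathbb R^m$, minimize $h$ over

$$X(b)=\{u\in C\mid c(u)-b\in S\}.$$

**Notations.** We write $X=X(0)$. The distance to a set $Y$ is $d_Y$. When $Y$ is closed and convex, $P_Y$ is its projection and $N_Y$ its normal cone. We put $Q=I-P_S$. The number $\mu_0>0$ bounds $\|J\|$ on $C$, and $\mu>0$ is a Lipschitz constant of $J$ on $C$. The spectral radius is denoted by $\operatorname{spr}$.

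The following assumption holds throughout.

**Assumption 1** The set $X$ is nonempty, and Robinson's condition holds at each $u\in X$:

$$y\in N_S(c(u)),\quad n\in N_C(u),\quad J(u)^\top y+n=0\quad\Longrightarrow\quad y=0 .$$

**Definition 1** The KKT residual of $(u,\lambda)\in C\times\mathbb R^m$ is defined by

$$\operatorname{res}(u,\lambda)^2=d^2_{N_C(u)}\big(-\nabla h(u)-J(u)^\top\lambda\big)+d^2_{N_S^{-1}(\lambda)}\big(c(u)-b\big).$$

The second term measures both feasibility and complementarity. Normal cone operators have closed graphs, so the residual is lower semicontinuous. It vanishes exactly at KKT pairs.

**Definition 2** The constraints satisfy the *Lipschitz projection condition* (LPC) if there are $H,\delta>0$ such that

$$\|u-u'\|\le H\|b-b'\|$$

whenever $d_X(z),\|b\|,\|b'\|\le\delta$ and $u,u'$ are nearest points to $z$ in $X(b),X(b')$ respectively.

Assumption 1 gives only a Hölder estimate, which is (2.3) below.

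**Lemma 1** *There are $R\ge1$ and $\delta_0>0$ such that the following hold for $\|b\|,\|b'\|\le\delta_0$.*

(i) *$X(b)\neq\emptyset$, and $d_{X(b')}(u)\le R\|b-b'\|$ for all $u\in X(b)$.*

(ii) *Let $u\in X(b)$, $y\in N_S(c(u)-b)$, $n\in N_C(u)$ and $v=J(u)^\top y+n$. Then $\|y\|\le R\|v\|$. If $T>0$ and $T\mu\|y\|\le1$, then*

$$d^2_{X(b')}(u+Tv)\ge T^2\|v\|^2-2T\langle y,b'-b\rangle. \tag{2.1}$$

*In particular, $u$ is a nearest point to $u+Tv$ in $X(b)$.*

(iii) *If $d_X(z)\le\delta_0$, then $z$ has a unique nearest point $u=P_bz$ in $X(b)$. It is continuous in $(z,b)$ and satisfies*

$$z-u=J(u)^\top y+n,\qquad y\in N_S(c(u)-b),\quad n\in N_C(u),\quad \mu\|y\|\le\tfrac12 \tag{2.2}$$

*for some $y,n$. If $y'$ is such a multiplier for $(z,b')$, then*

$$\|P_bz-P_{b'}z\|^2\le2\langle y'-y,b-b'\rangle\le 2R\big(d_{X(b)}(z)+d_{X(b')}(z)\big)\|b-b'\|. \tag{2.3}$$

*Proof.* (i) By Robinson's theorem [18], each point of $X$ has a neighborhood in $C$ on which $d_{X(b')}(u)\le R\,d_S(c(u)-b')$ for some $R$ and all small $b'$. By compactness, finitely many of these neighborhoods cover $X(b)$ for all small $b$.

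(ii) If the multiplier bound failed for all $R$ and $\delta_0$, there would be sequences with $b_j\to0$, $\|y_j\|=1$ and $v_j\to0$. A cluster point would contradict Assumption 1. Next, for $u'\in X(b')$, the normal cone inequalities and Taylor's formula give

$$\langle v,u'-u\rangle\le\langle y,b'-b\rangle+\tfrac\mu2\|y\|\,\|u'-u\|^2. \tag{2.4}$$

Expanding $\|u+Tv-u'\|^2$ yields (2.1).

(iii) By (ii), Robinson's condition holds on $X(b)$. Hence every nearest point has multipliers as in (2.2) [20, Theorem 6.14], with $\|y\|\le R\,d_{X(b)}(z)\le R(1+R)\delta_0$. Decrease $\delta_0$ so that $\mu\|y\|\le1/2$. Adding (2.4) to the same inequality with the two points exchanged gives (2.3). The case $b=b'$ gives uniqueness. Continuity follows from uniqueness, compactness and (i). □

**Lemma 2** *Let $Y$ be closed and convex, $u\in Y$ and $n\in N_Y(u)$. Suppose that $P_Y$ has a derivative $B$ at $u+n$. Then $B$ is symmetric and $0\preceq B\preceq I$. For each $\theta>0$, $P_Y$ has the derivative $B(B+\theta(I-B))^{-1}$ at $u+\theta n$.*

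*Proof.* The first claim holds because $P_Y$ is the nonexpansive gradient of a convex function. The map $U_\theta=P_Y+\theta(I-P_Y)$ has the Lipschitz inverse $U_{1/\theta}$, and its derivative $B+\theta(I-B)$ at $u+n$ is invertible. Thus $U_\theta^{-1}$ is differentiable at $u+\theta n$. Now use $P_Y=P_Y\circ U_\theta^{-1}$. □

## 3 Algorithm

The augmented Lagrangian of Problem 1 is

$$\mathcal L_\rho(u,\lambda)=h(u)+\frac\rho2\,d_S^2\big(c(u)-b+\lambda/\rho\big)-\frac1{2\rho}\|\lambda\|^2 .$$

Each iteration takes a projected gradient step on $\mathcal L_\rho$ in $u$ with stepsize $t$, followed by an ascent step in $\lambda$ with stepsize $\rho$. This is [14, Algorithm 2] with constant parameters and the full dual step. The error $\epsilon_k$ accounts for sampling.

### 3.1 Main Algorithm

> **Algorithm 1** Single-loop ALM
>
> **Initialization.** Choose $t,\rho>0$, $u_0\in C$ and $\lambda_0\in\mathbb R^m$.
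>
> **For** $k=0,1,\dots$
>
> **Step 1.** $\hat\lambda_k=\rho\,Q\big(c(u_k)-b+\lambda_k/\rho\big)$.
>
> **Step 2.** $u_{k+1}=P_C\big(u_k-t(\nabla h(u_k)+J(u_k)^\top\hat\lambda_k+\epsilon_k)\big)$.
>
> **Step 3.** $\lambda_{k+1}=\rho\,Q\big(c(u_{k+1})-b+\lambda_k/\rho\big)$.

**Definition 3** The pair $(t,\rho)$ is *admissible* if $t\rho\mu_0^2<1$. An *$\eta$-run* is a sequence generated by Algorithm 1 with $h\in\mathcal F$, $\|b\|\le\eta$ and

$$\iota:=d_S(c(u_0)-b)+\|\lambda_0\|/\rho\le\eta .$$

It is *exact* if all $\epsilon_k$ vanish. We write $\operatorname{res}_k=\operatorname{res}(u_k,\lambda_k)$.

### 3.2 Normalization

Let $(t,\rho)$ be admissible and put $\alpha=t\rho$. In the proofs we multiply $c$, $S$ and $b$ by $\sqrt\alpha$ and keep their names. This preserves Assumption 1 and LPC, and gives $\|J\|\le\gamma:=\sqrt\alpha\,\mu_0<1$ on $C$. From now on, $\mu,R,\delta_0$ refer to the rescaled data. They depend on $\alpha$ but not otherwise on $\rho$.

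Put $f=th$, $y_k=\sqrt\alpha\,\lambda_k/\rho$ and $w_k=t\epsilon_k$. With $g_k=\nabla f(u_k)$, $J_k=J(u_k)$ and $c_k=c(u_k)-b$, the iteration reads

$$p_k=Q(c_k+y_k),\qquad u_{k+1}=P_C(u_k-g_k-w_k-J_k^\top p_k),\qquad y_{k+1}=Q(c_{k+1}+y_k). \tag{3.1}$$

For $k\ge1$, define

$$d_k=u_k-u_{k-1},\qquad a_k=y_k-y_{k-1},\qquad e_k=y_k-p_{k-1},\qquad s_k=c_k-a_k,$$

$$n_k=-d_k-g_{k-1}-w_{k-1}-J_{k-1}^\top(y_k-e_k),\qquad v_k=J_k^\top y_k+n_k. \tag{3.2}$$

The properties of projections give

$$s_k\in S,\qquad y_k\in N_S(s_k),\qquad n_k\in N_C(u_k),\qquad \|e_k\|\le\gamma\|d_k\| .$$

In particular $u_k\in X(b+a_k)$. Finally, set

$$Z_k=\|d_k\|^2+\|a_k\|^2,\qquad \Theta_k=\sqrt{Z_k}+\|y_k\|+\|v_k\| .$$

## 4 Convergence Properties

The argument has four steps.

(i) We construct a merit function whose decrease is controlled by the continuity of $b\mapsto P_bz$ (Lemma 3). It also confines the iterates (Lemma 4).

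(ii) We magnify the iteration near a point where $P_C$ and $P_S$ are differentiable. Oscillations of the limit model persist in the algorithm (Lemma 5).

(iii) We give spectral criteria for such oscillations (Lemmas 6 and 7).

(iv) We show that the failure of LPC produces points at which these criteria apply (Lemma 8).

### 4.1 Auxiliary Results: Descent

For a parameter $H\ge H_0:=1200R$, put

$$T=20H,\qquad \beta=\frac{208H^2}{1-\gamma},\qquad \ell=\frac1{40\beta},\qquad \Theta^*=\min\Big\{\frac{\delta_0}{2T},\frac{\ell}{2\mu}\Big\}.$$

Let $z_k=u_k+Tv_k$ and $\pi(z,a)=\frac1{2T}d^2_{X(b+a)}(z)$. The merit function is $V_k=\Phi_k+4\Gamma_k+\beta E_k$, where

$$\begin{aligned}
\Phi_k&=f(u_k)+\langle y_k,a_k\rangle,\\
\Gamma_k&=\pi(z_k,0)-\pi(z_k,a_k)-\langle y_k,a_k\rangle,\\
E_k&=Z_k-2\langle J_{k-1}d_k,e_k\rangle+\tfrac{1+\gamma}2\|e_k\|^2 .
\end{aligned}$$

The gap $\Gamma_k$ is modeled on the potential of Zhang and Luo [25]. The energy $E_k$ adapts the monotonicity of successive differences known for convex splitting methods [6].

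**Lemma 3** *Let $k\ge1$ and $\|b\|\le\delta_0/(2R)$, and let $\nabla f$ be $(\ell/2)$-Lipschitz on $C$. Put $\nu_k=\|g_k\|+\|w_{k-1}\|$ and $W_k=\|w_k\|+\|w_{k-1}\|$.*

(i) *If $\Theta_k\le\Theta^*$, then*

$$\|g_k+v_k\|\le2\|d_k\|+\|w_{k-1}\|,\qquad \|y_k\|\le R\|v_k\|, \tag{4.1}$$

$$Z_k-5R\nu_k^2\le V_k-f(u_k)\le5\beta Z_k+5R\nu_k^2. \tag{4.2}$$

(ii) *If $\Theta_k+\Theta_{k+1}\le\Theta^*$, then*

$$V_{k+1}\le V_k-\tfrac1{16}Z_{k+1}+10\beta^2W_k^2+(H_0/H)^2\|g_{k+1}\|^2. \tag{4.3}$$

*The last term can be omitted if LPC holds with constants $H$ and $\delta_0$.*

*Proof.* (i) Put $q_k=g_k-g_{k-1}+(J_k-J_{k-1})^\top y_k$, so that $\|q_k\|\le\ell\|d_k\|$. By (3.2),

$$g_k+v_k=-d_k+q_k+J_{k-1}^\top e_k-w_{k-1}. \tag{4.4}$$

Since $\ell+\gamma^2\le1$, this identity and Lemma 1(ii) give (4.1). As $T\mu\|y_k\|\le1$, inequality (2.1) gives $\pi(z_k,a_k)=T\|v_k\|^2/2$ and

$$\pi(z_k,a)\ge\pi(z_k,a_k)-\langle y_k,a-a_k\rangle\qquad(\|b+a\|\le\delta_0). \tag{4.5}$$

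Hence $\Gamma_k\ge0$. By Lemma 1(i), $d_{X(b)}(z_k)\le T\|v_k\|+R\|a_k\|$. It follows that $\Gamma_k\le2R\|v_k\|\|a_k\|+R^2\|a_k\|^2/(2T)$, and so

$$|V_k-f(u_k)-\beta E_k|\le9R\|v_k\|\|a_k\|+R\|a_k\|^2\le15RZ_k+5R\nu_k^2 .$$

Together with $(1-\gamma)Z_k\le E_k\le4Z_k$, this proves (4.2).

(ii) Write $d,a,e$ for $d_{k+1},a_{k+1},e_{k+1}$, and $W$ for $W_k$. Put

$$Y=\|a-a_k\|^2+2\langle s_{k+1}-s_k,a\rangle,\qquad D=\|d-d_k\|^2+Y+\|e_k\|^2 .$$

Monotonicity of $N_S$ gives $Y\ge\|a-a_k\|^2$. We also have $Y\ge\|e\|^2$. Indeed, let $s'=P_S(c_k+y_k)$. Then $p_k\in N_S(s')$ and $e=a-a_k+s'-s_k$. The normal cone inequalities at $s'$, $s_{k+1}$ and $s_k$ give, in that order,

$$\langle e,s'-s_k\rangle\le\langle y_{k+1},s'-s_k\rangle\le\langle y_{k+1},s_{k+1}-s_k\rangle\le\langle a,s_{k+1}-s_k\rangle .$$

Hence $\|e\|^2\le\frac12\|e\|^2+\frac12Y$.

*The term $E$.* Subtracting two consecutive instances of (3.2) gives

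$$(d-d_k)+(n_{k+1}-n_k)+J_k^\top(a-e)+J_{k-1}^\top e_k=-q_k-w_k+w_{k-1}.$$

Take the inner product with $2d$. We have $\langle n_{k+1}-n_k,d\rangle\ge0$, and

$$\begin{aligned}
2\langle J_kd,a\rangle&\ge2\langle c_{k+1}-c_k,a\rangle-\ell\|d\|^2=\|a\|^2-\|a_k\|^2+Y-\ell\|d\|^2,\\
2\langle J_{k-1}d,e_k\rangle&\ge2\langle J_{k-1}d_k,e_k\rangle-\gamma\|d-d_k\|^2-\gamma\|e_k\|^2 .
\end{aligned}$$

Using $\|e\|^2\le Y$, and then $\|d_k\|\le\|d\|+\sqrt D$ and $\ell\le(1-\gamma)/4$, we obtain

$$\begin{aligned}
E_{k+1}-E_k&\le-\tfrac{1-\gamma}2D+\ell\|d\|^2+2(\ell\|d_k\|+W)\|d\|\\
&\le-\tfrac{1-\gamma}4D+5\ell\|d\|^2+2W\|d\|.
\end{aligned} \tag{4.6}$$

*The term $\Phi$.* Since $\langle y_{k+1},s_{k+1}-s_k\rangle\ge0$,

$$\begin{aligned}
\Phi_{k+1}-\Phi_k&\le f(u_{k+1})-f(u_k)+\langle y_{k+1},c_{k+1}-c_k\rangle+\langle a,a_k\rangle\\
&\le\langle g_k+J_k^\top y_{k+1},d\rangle+\tfrac\ell2\|d\|^2+\langle a,a_k\rangle .
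\end{aligned}$$

Here $g_k+J_k^\top y_{k+1}=-d-n_{k+1}-w_k+J_k^\top e$ and $\langle n_{k+1},d\rangle\ge0$. Young's inequality yields

$$\Phi_{k+1}-\Phi_k\le-\tfrac12\|d\|^2+\tfrac32\|a\|^2+\tfrac52D+2W^2. \tag{4.7}$$

*The term $\Gamma$.* Subtracting two consecutive instances of (4.4) gives

$$\|v_{k+1}-v_k\|\le3\ell\|d\|+2\sqrt D+W. \tag{4.8}$$

Let $\bar v=\max\{\|v_k\|,\|v_{k+1}\|\}$. Every $z\in[z_k,z_{k+1}]$ satisfies $\|z-u_{k+1}\|\le\|d\|+T\bar v$. Hence $d_X(z)\le\|d\|+T\bar v+R\|b+a\|\le\delta_0$.

Nearest points are therefore unique along this segment. By Danskin's theorem, $\pi(\cdot,0)-\pi(\cdot,a)$ has the gradient $(P_{b+a}z-P_bz)/T$ there. Let $\varsigma\ge0$ satisfy

$$\|P_{b+a}z-P_bz\|\le H(\|a\|+\varsigma)\qquad\text{for all }z\in[z_k,z_{k+1}]. \tag{4.9}$$

The mean value inequality and (4.5) give

$$\Gamma_{k+1}-\Gamma_k\le-\|a\|^2+H(\|a\|+\varsigma)\,\|z_{k+1}-z_k\|/T .$$

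By (4.8) and $3\ell\le1/T$, we have $\|z_{k+1}-z_k\|/T\le2\|d\|/T+2\sqrt D+W$. Thus

$$4(\Gamma_{k+1}-\Gamma_k)\le-2\|a\|^2+\tfrac18\|d\|^2+48H^2D+12H^2W^2+2\varsigma^2. \tag{4.10}$$

*Conclusion.* Add (4.7), (4.10) and $\beta$ times (4.6). Since $2\beta W\|d\|\le\frac18\|d\|^2+8\beta^2W^2$,

$$V_{k+1}-V_k\le-\tfrac18(Z_{k+1}+D)+9\beta^2W^2+2\varsigma^2 .$$

Under LPC we take $\varsigma=0$. In general, (2.3) and Lemma 1(i) bound the square of the left side of (4.9) by $4R(\|d\|+T\bar v)\|a\|+2R^2\|a\|^2$. We may therefore take $\varsigma=40R(\|d\|+\bar v)/H$. By (4.1) and (4.8),

$$\|d\|+\bar v\le4\|d\|+2\sqrt D+2W+\|g_{k+1}\| .$$

Hence $2\varsigma^2\le\frac1{16}(H_0/H)^2(\|d\|^2+D+W^2+\|g_{k+1}\|^2)$, and (4.3) follows. □

The next lemma does not use LPC. Put $\iota_k=d_S(c_k)+\|y_k\|$, so that $\iota_0=\sqrt\alpha\,\iota$.

**Lemma 4** *There are $\eta_1,\kappa_1>0$, depending only on the normalized constraints, with the following property. Suppose that $\|b\|\le\delta_0/(2R)$, $\iota_0\le\eta'\le\eta_1$, and $\|g_k+w_k\|\le\eta'$ for $0\le k<N$. Then $\Theta_k\le\kappa_1\eta'$ for $1\le k\le N$.*

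*Proof.* By (3.1), $\|p_k\|\le\iota_k$, and both $\|d_{k+1}\|$ and $\|n_{k+1}\|$ are at most $\iota_k+\|g_k+w_k\|$. Also $\|y_{k+1}\|\le\|p_k\|+\|d_{k+1}\|$. Hence

$$\Theta_{k+1}\le9(\iota_k+\|g_k+w_k\|),\qquad\text{and}\qquad\iota_k\le\Theta_k\ \text{ for }k\ge1. \tag{4.11}$$

Regard the sequence as a run with objective zero and errors $g_k+w_k$. This leaves $\Theta_k$ unchanged. Let $V_k$ be the merit function of that run with $H=H_0$, and put $\bar V=(3200\beta^3+5R)\eta'^2$.

By Lemma 3(i), there is $\kappa_1\ge1$ such that $V_k\le\bar V$ and $\Theta_k\le\Theta^*$ imply $\Theta_k\le\kappa_1\eta'$. Set $\eta_1=\Theta^*/(19\kappa_1)$. We prove these two hypotheses by induction.

They hold at $k=1$ by (4.11) and (4.2). If they hold at $k<N$, then (4.11) gives $\Theta_k+\Theta_{k+1}\le\Theta^*$. By (4.3),

$$V_{k+1}\le V_k-\tfrac1{16}Z_{k+1}+40\beta^2\eta'^2 .$$

If $Z_{k+1}\ge640\beta^2\eta'^2$, then $V_{k+1}\le V_k$. Otherwise (4.2) gives $V_{k+1}\le\bar V$. □

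### 4.2 Auxiliary Results: Oscillation

In this subsection $\ell\in\,]0,1/2[$ is a free parameter.

A *model* is a triple of matrices $(J,B_C,B_S)$ such that $\|J\|\le\gamma$ and $B_C,B_S$ are symmetric with spectra in $[0,1]$. We attach to it the spaces $\mathcal X=\operatorname{ran}B_C$ and $\mathcal Y=\operatorname{ran}B_S$, and the operators

$$G_C=B_C^{-1}-I\succeq0\ \text{ on }\mathcal X,\qquad G_S=B_S^{-1}-I\succeq0\ \text{ on }\mathcal Y,\qquad A=P_{\mathcal Y}J|_{\mathcal X}\colon\mathcal X\to\mathcal Y .$$

The model is *regular* if $\ker A^\top\cap\ker G_S=\{0\}$. For a smooth $\psi\colon\mathbb R^K\to\mathbb R$, define $F_\psi(x,\xi)=(x^+,\xi^+)$ on $\mathbb R^K\times\mathbb R^m$ by

$$x^+=B_C\big(x-\nabla\psi(x)-J^\top B_S(Jx+\xi)\big),\qquad \xi^+=B_S(Jx^++\xi). \tag{4.12}$$

When $\nabla\psi(x)=\Sigma x$ with $\Sigma$ symmetric, we denote this linear map by $\mathcal M_\Sigma$.

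The model is *$\ell$-oscillatory* if there are a smooth $\psi$ with $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le2\ell$, and a nonempty compact set $\mathcal T$, such that

$$F_\psi(\mathcal T)\subset\operatorname{int}\mathcal T\quad\text{and}\quad F_\psi\text{ has no fixed point in }\mathcal T. \tag{4.13}$$

By compactness, (4.13) also holds for every map that is uniformly close enough to $F_\psi$ on $\mathcal T$.

A *base point* is a tuple $(u,n,s,y)$ with $u\in C$, $n\in N_C(u)$, $s\in S$ and $y\in N_S(s)$, such that $P_C$ is differentiable at $u+n$ and $P_S$ is differentiable at $s+y$. Its *size* is $\|c(u)-s\|+\|n\|+\|y\|$. Its model is $(J(u),P_C'(u+n),Q'(s+y))$.

By Lemma 2, $(u,\theta n,s,\theta y)$ is again a base point for each $\theta>0$. It has the same $\mathcal X,\mathcal Y,A$, while

$$(G_C,G_S)\quad\text{becomes}\quad(\theta G_C,\theta^{-1}G_S). \tag{4.14}$$

**Lemma 5** *Fix an admissible pair $(t,\rho)$ and $\eta>0$, and let $\ell$ be sufficiently small. Suppose that a base point of size at most $\ell$ has an $\ell$-oscillatory model. Then there are $h$, $b$ and a nonempty relatively open subset of $C\times\mathbb R^m$ whose points start exact $\eta$-runs with $\inf_k\operatorname{res}_k>0$.*

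*Proof.* Let $(\bar u,\bar n,\bar s,\bar y)$ be the base point, and put $b=c(\bar u)-\bar s$. For $r>0$, set

$$f_r(u)=-\langle\bar n,u\rangle-\langle\bar y,c(u)\rangle+r^2\psi\big((u-\bar u)/r\big).$$

On $C$, its gradient is bounded by $\ell(1+2\operatorname{diam}C)$ and is $\ell(\mu+2)$-Lipschitz. Thus $h=f_r/t$ belongs to $\mathcal F$ for small $\ell$, whatever $r$ is.

Write $(u,y)=(\bar u+rx,\bar y+r\xi)$ in (3.1). As $r\to0$, uniformly for $(x,\xi)\in\mathcal T$,

$$p=\bar y+rB_S(Jx+\xi)+o(r),$$

$$u-\nabla f_r(u)-J(u)^\top p=\bar u+\bar n+r\big(x-\nabla\psi(x)-J^\top B_S(Jx+\xi)\big)+o(r).$$

Expanding the two remaining projections in the same way shows that the iteration map, in the coordinates $(x,\xi)$, converges to $F_\psi$ uniformly on $\mathcal T$.

For small $r$, the iteration therefore maps $\mathcal T_r=(\bar u,\bar y)+r\mathcal T$ into its interior and has no fixed point there. Since its values lie in $C\times\mathbb R^m$, this set meets $\operatorname{int}\mathcal T_r$. Runs started in the intersection are $\eta$-runs when $\ell$ and $r$ are small.

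Every KKT pair is a fixed point. The residual is thus positive on the compact set $\mathcal T_r\cap(C\times\mathbb R^m)$, and by lower semicontinuity it is bounded away from zero there. □

The spectral situation in the next lemma is that of a Neimark–Sacker bifurcation. We can choose the nonlinearity, so a direct argument suffices.

**Lemma 6** *Let $\Sigma_*$ be symmetric with $\|\Sigma_*\|\le\ell$. Suppose that $\mathcal M_{\Sigma_*}$ has one pair of simple nonreal eigenvalues on the unit circle, and that its other eigenvalues lie strictly inside. Suppose also that there are symmetric matrices $\Sigma_\pm$, arbitrarily close to $\Sigma_*$, with*

$$\operatorname{spr}\mathcal M_{\Sigma_-}<1<\operatorname{spr}\mathcal M_{\Sigma_+}.$$

*Then the model is $\ell$-oscillatory.*

*Proof.* Fix a smooth compactly supported function $\chi$ that equals one near the origin. Put

$$\psi(x)=\tfrac12\langle\Sigma_-x,x\rangle+\tfrac12\chi(x)\langle(\Sigma_+-\Sigma_-)x,x\rangle .$$

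As $\Sigma_\pm\to\Sigma_*$, the Hessian of $\psi$ tends uniformly to $\Sigma_*$. For $\Sigma_\pm$ close enough, $\|\nabla^2\psi\|\le2\ell$. Moreover, zero is then the only fixed point of $F_\psi$, because $I-\mathcal M_{\Sigma_*}$ is invertible.

Simple eigenvalues and spectral projectors vary continuously. Hence there are $\kappa\in\,]0,1[$ and linear coordinates $\omega=(\omega_1,\omega_2)$, depending continuously on $\Sigma_+$ near $\Sigma_*$, in which $\mathcal M_{\Sigma_+}$ is block diagonal. On $\omega_1\in\mathbb R^2$ it is a rotation multiplied by $\operatorname{spr}\mathcal M_{\Sigma_+}>1$. On $\omega_2$ it has norm at most $1-\kappa$.

Put $|\omega|=\|\omega_1\|+\|\omega_2\|$ and $\Lambda(\omega)=\|\omega_1\|-\|\omega_2\|$. For $\Sigma_\pm$ close enough to $\Sigma_*$,

$$|F_\psi(\omega)-\mathcal M_{\Sigma_+}\omega|\le\tfrac\kappa4|\omega|,$$

and the left side vanishes on some ball $|\omega|\le r_0$.

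Let $\Lambda(\omega)\ge\kappa r_0/8$. If $|\omega|\le r_0$, then $\Lambda(F_\psi(\omega))>\Lambda(\omega)$. Otherwise, since $\|\omega_2\|\le\|\omega_1\|$,

$$\Lambda(F_\psi(\omega))\ge\kappa\|\omega_1\|-\tfrac\kappa4|\omega|\ge\tfrac\kappa4|\omega|>\kappa r_0/8 .$$

Finally, $F_\psi-\mathcal M_{\Sigma_-}$ is bounded, and $\mathcal M_{\Sigma_-}$ is a strict contraction in some norm. So $F_\psi$ maps every large closed ball $\mathcal E$ of that norm into its interior. The set $\mathcal T=\{\omega\in\mathcal E\mid\Lambda(\omega)\ge\kappa r_0/8\}$ satisfies (4.13). □

**Lemma 7** *A regular model is $\ell$-oscillatory in each of the following cases.*

(i) *$G_C=0$, $G_S=0$, and $\|A^\top\xi\|^2\le\ell\|\xi\|^2$ for some nonzero $\xi\in\mathcal Y$.*

(ii) *There is $(x,\xi)\in\mathcal X\times\mathcal Y$ such that*

$$Ax=G_S\xi,\qquad\|\xi\|=2\|x\|,\qquad\|G_Cx+A^\top\xi\|<\ell(1-\gamma^2)\|x\| .$$

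*Proof.* We use symmetric operators $\Sigma$ on $\mathcal X$, extended by zero. The range of $\mathcal M_\Sigma$ lies in $\mathcal X\times\mathcal Y$, so its nonzero spectrum is that of its restriction to this space.

Put $N_0=I-A^\top B_SA$, so that $(1-\gamma^2)I\preceq N_0\preceq I$. Suppose that $N:=N_0-\Sigma\succ0$. Substituting $B_S\xi=\xi^+-B_SAx^+$ in (4.12) gives, on $\mathcal X\times\mathcal Y$,

$$\mathcal M_\Sigma=(I+\mathcal H)^{-1},\qquad \mathcal H=\begin{pmatrix}N&0\\0&I\end{pmatrix}^{-1}\begin{pmatrix}\Sigma+G_C&A^\top\\-A&G_S\end{pmatrix}. \tag{4.15}$$

An eigenvalue $\zeta$ of $\mathcal H$ with complex eigenvector $(x',\xi')$ satisfies

$$\operatorname{Re}\zeta\,\big(x'^*Nx'+\|\xi'\|^2\big)=x'^*(\Sigma+G_C)x'+\xi'^*G_S\xi'. \tag{4.16}$$

Since $N+\Sigma\succ0$, we get $\operatorname{Re}\zeta>-1$. So $-1$ is not an eigenvalue of $\mathcal M_\Sigma$.

If $\Sigma\succ0$, the right side of (4.16) is positive. Otherwise we would have $x'=0$ and $G_S\xi'=0$, and then $A^\top\xi'=0$, contrary to regularity. Hence

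$$0\prec\Sigma\prec N_0\quad\Longrightarrow\quad\operatorname{spr}\mathcal M_\Sigma<1. \tag{4.17}$$

(i) Here $A^\top$ is injective. Its least singular value $\varsigma$ satisfies $0<\varsigma^2\le\ell$. Let $g\in\mathcal X$ and $\hat g\in\mathcal Y$ be the corresponding unit singular vectors. Let $\Sigma$ equal $\vartheta$ on $g$ and a small positive multiple of the identity on $g^\perp$.

The plane spanned by $(g,0)$ and $(0,\hat g)$ is invariant under $\mathcal M_\Sigma$, and so is its orthogonal complement in $\mathcal X\times\mathcal Y$. On the complement, the proof of (4.17) applies. On the plane, the determinant is $1-\varsigma^2-\vartheta$ and the trace is $2-2\varsigma^2-\vartheta$. For $\vartheta$ near $-\varsigma^2$, the two eigenvalues are therefore nonreal, with squared modulus $1-\varsigma^2-\vartheta$. Lemma 6 applies at $\vartheta=-\varsigma^2$.

(ii) Put

$$v=G_Cx+A^\top\xi,\qquad g=\ell N_0x+v,\qquad\Sigma_\tau=\ell N_0-\tau gg^\top .$$

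We have $\langle v,x\rangle=\langle G_Cx,x\rangle+\langle G_S\xi,\xi\rangle\ge0$, so $\langle g,x\rangle>0$. The bound on $\|v\|$ gives $\langle N_0^{-1}v,v\rangle<\ell^2\langle N_0x,x\rangle$, which is equivalent to $\langle N_0^{-1}g,g\rangle<2\ell\langle g,x\rangle$.

We only consider $0\le\tau<1/\langle g,x\rangle$. Then one eigenvalue of $N_0^{-1}\Sigma_\tau$ lies in $]-\ell,\ell]$ and the others equal $\ell$. In particular, $\|\Sigma_\tau\|\le\ell$ and $N\succ0$. Write $\mathcal M_\tau=\mathcal M_{\Sigma_\tau}$.

*Step 1: the number one is not an eigenvalue of $\mathcal M_\tau$.* At $\tau=0$, the last block matrix in (4.15) is invertible by (4.17), and it maps $(x,\xi)$ to $(g,0)$. A vector $(x',\xi')\in\ker\mathcal H$ at parameter $\tau$ must therefore equal $\tau\langle g,x'\rangle(x,\xi)$. Since $\tau\langle g,x\rangle<1$, it is zero.

*Step 2: some $\mathcal M_\tau$ is unstable.* For small $\sigma$, let $(x_\sigma,\xi_\sigma)$ solve the symmetric system

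$$\big((\ell+\sigma(1-\ell))N_0+G_C\big)x_\sigma+A^\top\xi_\sigma=g,\qquad Ax_\sigma-(G_S+\sigma I)\xi_\sigma=0 .$$

At $\sigma=0$ the solution is $(x,\xi)$. Put $\phi(\sigma)=(1-\sigma)\langle g,x_\sigma\rangle$. Differentiating the system gives

$$\phi'(0)=-\langle g,x\rangle-(1-\ell)\langle N_0x,x\rangle+\|\xi\|^2=\|\xi\|^2-\langle N_0x,x\rangle-\langle v,x\rangle>0 .$$

Fix a small $\sigma>0$ and set $\tau_1=1/\phi(\sigma)<1/\langle g,x\rangle$. At $\tau=\tau_1$, the system says that $(x_\sigma,\xi_\sigma)$ is an eigenvector of $\mathcal H$ for the eigenvalue $-\sigma$. Thus $\operatorname{spr}\mathcal M_{\tau_1}\ge(1-\sigma)^{-1}>1$.

*Step 3: counted with multiplicity, $\mathcal M_\tau$ has at most one nonreal pair of eigenvalues of modulus at least one.* Otherwise $\mathcal H$ has a two-dimensional complex invariant subspace whose eigenvalues satisfy $\operatorname{Im}\zeta>0$ and $\operatorname{Re}\zeta\le0$. Choose a basis $(x_i,\xi_i)$, $i=1,2$, that is orthonormal for $\operatorname{diag}(N,I)$. Let $U$ be the matrix of the restriction in this basis.

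We use the standard indefinite symmetry of saddle point matrices [2]: the matrix $\operatorname{diag}(N,-I)\mathcal H$ is symmetric. Hence the Gram matrix $\Omega$ of the basis for the form $\operatorname{diag}(N,-I)$ satisfies $\Omega U=U^*\Omega$. The spectra of $U$ and $U^*$ are disjoint, so $\Omega=0$. It follows that $\sqrt2\,x_1$ and $\sqrt2\,x_2$ are orthonormal for $N$.

One eigenvalue of $N^{-1}\Sigma_\tau$ exceeds $-\ell/(1+\ell)$, and the others equal $\ell/(1-\ell)$. Ky Fan's minimum principle gives

$$0\ge\operatorname{Re}\operatorname{tr}U\ge\sum_{i=1}^2x_i^*\Sigma_\tau x_i\ge\frac12\Big(\frac\ell{1-\ell}-\frac\ell{1+\ell}\Big)>0,$$

which is a contradiction.

*Step 4: only finitely many $\mathcal M_\tau$ have an eigenvalue on the unit circle.* The difference $\mathcal M_\tau-\mathcal M_0$ is $\tau$ times a fixed matrix of rank one, and $\operatorname{spr}\mathcal M_0<1$. Such an eigenvalue $\zeta$ therefore solves $\tau\varphi(\zeta)=1$, where $\varphi$ is rational, has no pole in $|\zeta|\ge1$, and vanishes at infinity.

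If this happened for infinitely many $\tau$, then $\varphi$ would be real at infinitely many points of the circle, and hence on all of it. The maximum principle applied to $\operatorname{Im}\varphi$ would give $\varphi\equiv0$, which is impossible.

Now let $\tau_*=\inf\{\tau\in[0,\tau_1]\mid\operatorname{spr}\mathcal M_\tau>1\}$. By (4.17) and Step 2, $0<\tau_*<\tau_1$ and $\operatorname{spr}\mathcal M_{\tau_*}=1$. Since $\pm1$ are excluded, Step 3 shows that the eigenvalues on the circle form one simple nonreal pair. There are unstable parameters arbitrarily close to $\tau_*$ by its definition, and stable ones by Step 4. Lemma 6 applies. □

The last lemma links these criteria to LPC. Its use of Minty's parametrization and of null sets of critical values goes back to Mignot [12].

**Lemma 8** *Suppose that LPC fails, and let $H\ge1$. Then there are base points of arbitrarily small size whose model is regular and admits $(x,\xi)\in\mathcal X\times\mathcal Y$ with*

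$$Ax=G_S\xi,\qquad\|x\|\le1,\qquad\|G_Cx+A^\top\xi\|\le1,\qquad\|\xi\|\ge H. \tag{4.18}$$

*Proof.* For $\varpi=(\varpi_1,\varpi_2)\in\mathbb R^K\times\mathbb R^m$, put $u=P_C\varpi_1$, $n=\varpi_1-u$, $s=P_S\varpi_2$ and $y=\varpi_2-s$. Define

$$\Psi(\varpi)=\big(u+n+J(u)^\top y,\ c(u)-s\big).$$

This is a locally Lipschitz map of $\mathbb R^{K+m}$ into itself. Call $\varpi$ *good* if $\Psi$, $P_C$ and $P_S$ are differentiable at $\varpi$, $\varpi_1$ and $\varpi_2$ respectively, and $\Psi'(\varpi)$ is invertible. By Rademacher's theorem and the area formula [5], the image $\mathcal N$ of the remaining points is Lebesgue null.

Fix a small $\delta\le\delta_0$, and let $\mathcal O=\{(z,b)\mid d_X(z)<\delta,\ \|b\|<\delta\}$. By Lemma 1, each $(z,b)\in\mathcal O$ equals $\Psi(\varpi)$ for some $\varpi$ with $u=P_bz$, $\mu\|y\|\le1/2$ and $\|n\|+\|y\|=O(\delta)$.

*Derivatives outside $\mathcal N$.* Let $(z,b)\in\mathcal O\setminus\mathcal N$, and let $\hat b$ be a unit vector. Put $\dot\varpi=\Psi'(\varpi)^{-1}(0,\hat b)$. For small $\tau$, Brouwer's fixed point theorem gives a solution $\varpi+\tau\dot\varpi+o(\tau)$ of $\Psi(\cdot)=(z,b+\tau\hat b)$. By Lemma 1(ii) with $T=1$, the point $u$ associated with this solution is $P_{b+\tau\hat b}z$. Thus $\tau\mapsto P_{b+\tau\hat b}z$ has the derivative $\dot u=B_C\dot\varpi_1$ at zero.

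*Absolute continuity.* Along any segment $\tau\mapsto(z,b+\tau\hat b)$ in $\mathcal O$, choose multipliers $y(\tau)$ as in (2.2), and put $\phi(\tau)=-\langle y(\tau),\hat b\rangle$. By (2.3),

$$\|P_{b+\tau'\hat b}z-P_{b+\tau\hat b}z\|^2\le2\big(\phi(\tau')-\phi(\tau)\big)(\tau'-\tau).$$

So $\phi$ is nondecreasing, and it is bounded. Taking square roots, summing over disjoint intervals and applying the Cauchy–Schwarz inequality shows that the projection is absolutely continuous along the segment.

Suppose that $\|\dot u\|\le2H$ for all $(z,b)\in\mathcal O\setminus\mathcal N$ and all $\hat b$. By Fubini's theorem, the projection is then $2H$-Lipschitz along almost every segment parallel to $(0,\hat b)$. By continuity, this holds along every such segment, which gives LPC. Hence there are a good point $\varpi$ and a direction $\hat b$ with $\|\dot u\|>2H$. This point defines a base point of size $O(\delta)$.

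*The model at this point.* For any direction $\dot\varpi$, let $\dot u,\dot n,\dot s,\dot y$ be the derivatives of $u,n,s,y$. Then

$$\Psi'(\varpi)\dot\varpi=(\dot u+\dot n+J^\top\dot y+r,\ J\dot u-\dot s),\qquad\|r\|\le\mu\|y\|\|\dot u\|\le\tfrac12\|\dot u\| .$$

If $\xi\in\ker A^\top\cap\ker G_S$, then $(-J^\top\xi,\xi)$ lies in the kernel of $\Psi'(\varpi)$. Thus $\xi=0$, and the model is regular.

Return to the direction with $\|\dot u\|>2H$. We have $\dot u\in\mathcal X$, $\dot y\in\mathcal Y$, $P_{\mathcal X}\dot n=G_C\dot u$ and $P_{\mathcal Y}\dot s=G_S\dot y$. Therefore

$$\|(I+G_C)\dot u+A^\top\dot y\|\le\tfrac12\|\dot u\|,\qquad\|A\dot u-G_S\dot y\|\le1 .$$

By regularity, the system

$$(I+G_C)x+A^\top\xi=\dot u/\|\dot u\|,\qquad Ax=G_S\xi$$

is nonsingular. For its solution, $v=G_Cx+A^\top\xi$ satisfies $\langle v,x\rangle\ge0$ and $\|x+v\|=1$. Hence $\|x\|,\|v\|\le1$. Finally,

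$$\|\dot u\|=\langle(I+G_C)\dot u+A^\top\dot y,x\rangle+\langle A\dot u-G_S\dot y,\xi\rangle\le\tfrac12\|\dot u\|+\|\xi\| ,$$

so $\|\xi\|\ge H$. □

### 4.3 Main Theorem

**Theorem 1** *Under Assumption 1, the following are equivalent.*

(i) *The constraints satisfy LPC.*

(ii) *For each $\alpha\in\,]0,\mu_0^{-2}[$, there are $\bar\rho,\eta,\kappa>0$ with the following property. Let $\rho\ge\bar\rho$, $t=\alpha/\rho$ and $N\ge1$. Every $\eta$-run with $\|\epsilon_k\|\le1$ for $k<N$ satisfies*

$$\sum_{k=1}^N\operatorname{res}_k^2\le\kappa\Big(\rho+\rho^2\iota^2+\sum_{k<N}\|\epsilon_k\|^2\Big),\qquad\max_{k\le N}\big(\|\lambda_k\|+\|\hat\lambda_k\|\big)\le\kappa(1+\rho\iota). \tag{4.19}$$

(iii) *There are an admissible pair $(t,\rho)$ and $\eta>0$ such that every exact $\eta$-run satisfies $\inf_k\operatorname{res}_k=0$.*

*If LPC fails, then for every admissible pair and every $\eta>0$, some $h$ and $b$ admit a nonempty relatively open set of starting pairs whose exact $\eta$-runs satisfy $\inf_k\operatorname{res}_k>0$.*

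*Proof.* (i)⇒(ii). Decrease $\delta_0$ and choose $H\ge H_0$ so that the normalized constraints satisfy LPC with these constants. Take $\bar\rho$ large and $\eta$ small. Lemma 4, with $\eta'=\iota_0+t(L+1)$, gives $\Theta_k\le\kappa_1\eta'\le\Theta^*/2$ for $1\le k\le N$. Since $\|y_k\|,\|p_k\|\le\iota_k$, this proves the multiplier bound.

We may assume $tL\le\ell/2$, where $\ell$ is the constant of Section 4.1. Sum (4.3) without its last term, and use (4.2) at $k=1$ and $k=N$. This gives

$$\frac1{16}\sum_{k=2}^NZ_k\le tL\operatorname{diam}C+5\beta Z_1+5R(\nu_1^2+\nu_N^2)+40\beta^2\sum_{k<N}\|w_k\|^2. \tag{4.20}$$

By (4.11), $Z_1\le81(\iota_0+tL+\|w_0\|)^2$. Hence $\sum_{k=1}^NZ_k=O(t+\iota^2+\sum_{k<N}\|w_k\|^2)$, with a constant independent of $\rho$ and $N$. By (4.1),

$$\operatorname{res}_k^2\le t^{-2}\big(2\|d_k\|+\|w_{k-1}\|\big)^2+\alpha^{-1}\|a_k\|^2. \tag{4.21}$$

These two estimates prove (4.19).

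(ii)⇒(iii) is immediate.

It remains to prove the last assertion, which contains (iii)⇒(i). Suppose that LPC fails, and fix an admissible pair and $\eta>0$. Choose $\ell\in\,]0,1/2[$ as in Lemma 5, and then $H>2/(\ell(1-\gamma^2))$. Lemma 8 provides a base point of size at most $\ell$ with a regular model, together with $(x,\xi)$ satisfying (4.18). We multiply its normal vectors by a factor $\theta\in\,]0,1]$, which does not increase its size.

If $x\ne0$, take $\theta=2\|x\|/\|\xi\|\le2/H$. By (4.14), the pair $(x,\theta\xi)$ satisfies the hypotheses of Lemma 7(ii) for the rescaled model, because

$$\|\theta G_Cx+A^\top\theta\xi\|\le\theta\le2\|x\|/H<\ell(1-\gamma^2)\|x\| .$$

If $x=0$, then $\xi\in\ker G_S$ and $\|A^\top\xi\|\le\|\xi\|/H$. As $\theta\downarrow0$, the rescaled model converges to $(J,P_{\mathcal X},P_{\ker G_S})$. This limit is regular and satisfies the hypotheses of Lemma 7(i). Since (4.13) persists under small perturbations, the rescaled model is $\ell$-oscillatory for small $\theta$.

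In both cases, Lemma 5 completes the proof. □

### 4.4 Convergence to KKT Points in Nonlinear Programming

Under LPC, the exact runs in Theorem 1(ii) are bounded and their residuals tend to zero. All their cluster points are therefore KKT pairs. For nonlinear programs, LPC can be read off the constraint gradients.

Let $S$ impose $s_i=0$ for $i$ in an index set $\mathcal I_0$, and $s_i\le0$ for the other indices. Suppose that $X\subset\operatorname{int}C$, so that Assumption 1 is MFCQ on $X$. Write $J_{\mathcal I}$ for the rows of $J$ indexed by $\mathcal I$.

The *relaxed constant rank constraint qualification* (RCRCQ) [8, 13] holds at $\bar u\in X$ if $J_{\mathcal I}$ has constant rank near $\bar u$ for every $\mathcal I$ with $\mathcal I_0\subset\mathcal I\subset\{i\mid c_i(\bar u)=0\}$.

**Theorem 2** *In this setting, the three statements of Theorem 1 hold if and only if RCRCQ holds at every point of $X$.*

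*Proof.* Suppose that LPC fails. Apply Lemma 8 with $H=j\to\infty$ and sizes tending to zero. Along a subsequence, the points $u_j$ converge to some $\bar u\in X$. For large $j$ we have $B_C=I$. Moreover, $B_S$ is the coordinate projector onto a set $\mathcal I\supset\mathcal I_0$ on which $s_j$ vanishes. We may assume that $\mathcal I$ is fixed, so its constraints are active at $\bar u$.

Regularity says that $J_{\mathcal I}(u_j)$ has full row rank. By (4.18), its least singular value is at most $1/j$. Thus $J_{\mathcal I}(\bar u)$ has smaller rank, and RCRCQ fails.

Conversely, suppose that RCRCQ fails at $\bar u$. Then the rank of some family of active gradients, containing the equality gradients, is larger at points $u_j\to\bar u$ than at $\bar u$. The equality gradients are independent near $\bar u$ by MFCQ. Extend them to a basis of this family at $u_j$, and pass to a subsequence. We obtain a fixed active set $\mathcal I\supset\mathcal I_0$ such that $J_{\mathcal I}(u_j)$ has full row rank and its least singular value tends to zero.

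Fix any admissible pair and normalize. Put $n_j=0$, and

$$(s_{j,i},y_{j,i})=(0,1/j)\ \text{ for }i\in\mathcal I,\qquad(s_{j,i},y_{j,i})=(c_i(\bar u)-1/j,\,0)\ \text{ for }i\notin\mathcal I .$$

These are base points whose sizes tend to zero. Their models are regular, with $G_C=0$, $G_S=0$ and $A=J_{\mathcal I}(u_j)$. By Lemmas 7(i) and 5, statement (iii) of Theorem 1 fails. □

For example, the two convex constraints $\|u-(1,0)\|^2\le1$ and $\|u-(2,0)\|^2\le4$ have a Slater point but violate RCRCQ at the origin. Two tangent discs thus rule out a uniformly valid fixed penalty.

## 5 Iteration Complexity

Under LPC, (4.19) shows that an exact run reaches $\operatorname{res}_k\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations, with parameters independent of $\varepsilon$. This is the dimension-free optimal order already for unconstrained problems [4].

The same order holds with sampled gradients as in [14]. Let $h=\sum_{q=1}^M\omega_qh_q$, where the weights are positive and sum to one, and each $\nabla h_q$ is bounded on $C$. Split $c$ into $M$ blocks with Jacobians $J_{c_q}$. At iteration $k$, draw $m_k$ independent indices with law $(\omega_q)$. In Step 2, use the average over these indices of

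$$\nabla h_q(u_k)+\omega_q^{-1}J_{c_q}(u_k)^\top\hat\lambda_{k,q}.$$

**Corollary 1** *Assume LPC. Fix $t,\rho,\eta$ as in Theorem 1(ii), and consider an $\eta$-run with this estimator. There is $\kappa'>0$, independent of $N$ and of the batch sizes, such that*

$$\operatorname{Prob}\Big(\sum_{k=1}^N\operatorname{res}_k^2\le\kappa'\Big)\ge1-\kappa'\sum_{k<N}\frac1{m_k}.$$

*For any fixed success probability, residual $\varepsilon$ is thus reached in $O(\varepsilon^{-2})$ iterations with $O(\varepsilon^{-4})$ sampled gradients.*

*Proof.* Let $\tau$ be the first $k$ with $\sum_{j\le k}\|\epsilon_j\|^2>1$. The event $\{k\le\tau\}$ is determined before the $k$-th batch is drawn. On this event, (4.19) bounds $\hat\lambda_k$, so the conditional expectation of $\|\epsilon_k\|^2$ is $O(1/m_k)$. Markov's inequality for the stopped sum gives $\operatorname{Prob}(\tau<N)\le\kappa'\sum_{k<N}1/m_k$. On $\{\tau\ge N\}$, apply (4.19). For the last claim, take $N$ and all $m_k$ to be large multiples of $\varepsilon^{-2}$. □

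We now determine what remains true without LPC.

**Theorem 3** *Suppose only Assumption 1, and fix $\alpha\in\,]0,\mu_0^{-2}[$. There are $\bar\rho,\eta,\kappa>0$ such that, for $\rho\ge\bar\rho$ and $t=\alpha/\rho$, every exact $\eta$-run with $\iota\le2/\rho$ satisfies*

$$\frac1N\sum_{k=1}^N\operatorname{res}_k^2\le\kappa\Big(\frac\rho N+\frac1\rho\Big)\qquad(N\ge1).$$

*Proof.* Lemma 4 gives $\Theta_k=O(1/\rho)$ for all $k\ge1$. In Section 4.1, both $\ell$ and $\Theta^*$ are bounded below by fixed multiples of $H^{-2}$. So Lemma 3 applies with $H=\sqrt{\rho/\kappa_2}$, for a large constant $\kappa_2$ and all large $\rho$.

Then $\beta=O(\rho)$ and $Z_1=O(\rho^{-2})$. Inequality (4.20) holds with the additional term $N(H_0/H)^2t^2L^2$ on its right side. Hence $\sum_{k=1}^NZ_k=O(\rho^{-1}+N\rho^{-3})$, and (4.21) gives the result. □

**Proposition 1** *Let $C=[-1,1]^3\times[-2,2]$ and $\alpha>0$. Consider the problem*

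$$\text{minimize }\ u_4-\tfrac12(u_1^2+u_2^2)-\tfrac\alpha{12}u_3^4\quad\text{subject to }\ \pm u_1u_3\le u_4,\ \ \pm u_2u_3\le u_4,\ \ u\in C .$$

*It satisfies Assumption 1. For every $\rho>\max\{1,4\alpha\}$ and $t=\alpha/\rho$, it has an exact run with $\iota\le2/\rho$ and*

$$\operatorname{res}_k\ge(18\rho)^{-1/2}\qquad\text{for all }k .$$

*Proof.* If one of the four inequalities is active, then $|u_4|<2$. The last coordinate of $J^\top y+n=0$ then gives $\sum_iy_i=0$, so $y=0$. This proves Assumption 1.

Identify $(u_1,u_2)$ with $x\in\mathbb C$. Consider states with $u_3=s$, $u_4=0$ and

$$\lambda=\tfrac14(1,1,1,1)+\tfrac12(\Lambda_1,-\Lambda_1,\Lambda_2,-\Lambda_2),\qquad\Lambda=\Lambda_1+i\Lambda_2 .$$

Put $\hat\Lambda=\Lambda+2\rho sx$. As long as the iterates stay in $\operatorname{int}C$ and $|\Lambda|,|\hat\Lambda|<1/2$, no truncation occurs. Then $u_4$ remains zero, and

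$$x^+=x+t(x-s\hat\Lambda),\qquad s^+=s+t\big(\tfrac\alpha3s^3-\langle\hat\Lambda,x\rangle\big),\qquad\Lambda^+=\Lambda+2\rho s^+x^+ .$$

Set $s=(2\rho)^{-1/2}$ and $r=s\sqrt t/3$. Choose $\vartheta$ with $|1-e^{i\vartheta}|^2=t$, and define

$$x_k=re^{ik\vartheta},\qquad\Lambda_k=\frac{1-e^{i\vartheta}}{ts}\,x_k .$$

Since $2\rho s^2=1$, the first and third equations hold. Moreover, $\langle\Lambda_k,x_k\rangle=\rho sr^2$. Hence $\langle\hat\Lambda_k,x_k\rangle=3\rho sr^2=\alpha s^3/3$, and $s$ is indeed constant.

We have $|\Lambda_k|=1/3$ and $|\hat\Lambda_k|\le(1+\sqrt t)/3<1/2$, and the iterates lie in $\operatorname{int}C$. So this is a run of Algorithm 1, with $\iota\le sr+1/\rho\le2/\rho$. The $x$-component of the Lagrangian gradient gives

$$\operatorname{res}_k^2\ge|s\Lambda_k-x_k|^2=\frac{s^2}9=\frac1{18\rho}. \qquad\square$$

Thus, for fixed $t\rho$ and under MFCQ alone, a penalty of order $\varepsilon^{-2}$ is sufficient, and in the worst case necessary, for the pairs $(u_k,\lambda_k)$ to reach residual $\varepsilon$. With this penalty, Theorem 3 gives $O(\varepsilon^{-4})$ iterations.

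## 6 Comparison and Related Work

Alacaoglu and Wright [1] asked whether a constant penalty and large dual steps can give good complexity bounds under nonconvex constraints. Liu, Deng, Wang and Wen [11] obtain $O(\varepsilon^{-2})$ for equality constraints under uniform linear independence (LICQ), solving one linear system per iteration. They list inequality constraints as open. Earlier, Bolte, Sabach and Teboulle [3] analyzed Lagrangian schemes under a uniform regularity assumption.

Other results modify the iteration. Zhang and Luo [25] add a proximal center for linear constraints. Zhu and Li [26] treat nonlinear inequalities with a smoothed prox-linear method, and reach $O(\varepsilon^{-2})$ under independence and strict complementarity at KKT points. Fixed-parameter ADMM with a linear coupling is studied in [27]. All these convergence results give sufficient conditions.

Ramirez and Lacoste-Julien [17] relate descent–ascent on the augmented Lagrangian to dual optimistic ascent and study its local stability. On the negative side, Wang, Yin and Zeng [23] give an example in which the ALM with exact minimization diverges for every fixed penalty. Li, Deng, Hu and Cui [9] prove worst-case lower bounds for a family of linearized ALMs over a class of composite problems. Theorem 1 instead decides the question for each constraint system.

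LPC itself is a familiar property in sensitivity analysis. It holds for polyhedral systems [24]. For twice continuously differentiable data, it holds under MFCQ with constant rank [16] and for nondegenerate semidefinite constraints [22]. Robinson [19] showed that MFCQ alone does not make projections Lipschitz in the parameters. The new statement here is the equivalence of this property with the convergence of an algorithm.

**Table 1** Augmented Lagrangian methods for nonconvex problems

| Method | Constraints | Condition | Penalty | Complexity |
|---|---|---|---|---|
| Inexact ALM [21], [10] | Nonlinear | Regularity of the constraint violation | Growing | $\tilde O(\varepsilon^{-4})$, $\tilde O(\varepsilon^{-3})$ |
| Smoothed proximal ALM [25] | Polyhedral | None | Fixed | $O(\varepsilon^{-2})$ |
| Linearized ALM [11] | Nonlinear equalities | Uniform LICQ | Fixed | $O(\varepsilon^{-2})$ |
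| Smoothed prox-linear ALM [26] | Nonlinear inequalities | MFCQ; LICQ and strict complementarity at KKT points | Fixed | $O(\varepsilon^{-2})$ |
| Algorithm 1 (Theorem 1) | General (1.1) | Assumption 1 and LPC, which is necessary | Fixed | $O(\varepsilon^{-2})$ |
| Algorithm 1 (Theorem 3) | General (1.1) | Assumption 1 | $\Theta(\varepsilon^{-2})$, sharp | $O(\varepsilon^{-4})$ |

Our results concern constant parameters, the full dual step and nearly feasible starting points. They do not cover the adaptive parameter rules of [14], and they do not limit methods that add smoothing or dual regularization. Theorem 1 characterizes convergence that is uniform over small perturbations of $b$. Proposition 1 shows that failure also occurs for a single $b$, but we do not characterize that case.

## References

1. A. Alacaoglu and S. J. Wright, Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints, *AISTATS*, 2024.
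2. M. Benzi and V. Simoncini, On the eigenvalues of a class of saddle point matrices, *Numer. Math.*, Vol. 103, pp. 173–196, 2006.
3. J. Bolte, S. Sabach and M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, *Math. Oper. Res.*, Vol. 43, pp. 1210–1232, 2018.
4. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, Vol. 184, pp. 71–120, 2020.
5. L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
6. B. He and X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.*, Vol. 130, pp. 567–577, 2015.
7. M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.*, Vol. 4, pp. 303–320, 1969.
8. R. Janin, Directional derivative of the marginal function in nonlinear programming, *Math. Program. Study*, Vol. 21, pp. 110–126, 1984.
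9. L. Li, K. Deng, J. Hu and C. Cui, Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization, arXiv:2611.40934, 2026.
10. Z. Li, P.-Y. Chen, S. Liu, S. Lu and Y. Xu, Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization, *AISTATS*, 2021.
11. B. Liu, K. Deng, Z. Wang and Z. Wen, A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847, 2026.
12. F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.*, Vol. 22, pp. 130–185, 1976.
13. L. Minchenko and S. Stakhovski, On relaxed constant rank regularity condition in mathematical programming, *Optimization*, Vol. 60, pp. 429–440, 2011.
14. D. Papadimitriou and B. C. Vũ, A stochastic Lagrangian-based method for nonconvex optimization with nonlinear constraints, manuscript.
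15. M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, Academic Press, pp. 283–298, 1969.
16. D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Program.*, Vol. 70, pp. 159–172, 1995.
17. J. Ramirez and S. Lacoste-Julien, Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise, arXiv:2509.22500, 2025.
18. S. M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems, *SIAM J. Numer. Anal.*, Vol. 13, pp. 497–513, 1976.
19. S. M. Robinson, Generalized equations and their solutions, Part II: applications to nonlinear programming, *Math. Program. Study*, Vol. 19, pp. 200–221, 1982.
20. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
21. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre and V. Cevher, An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints, *NeurIPS*, 2019.
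22. D. Sun, The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, *Math. Oper. Res.*, Vol. 31, pp. 761–776, 2006.
23. Y. Wang, W. Yin and J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.*, Vol. 78, pp. 29–63, 2019.
24. N. D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, *Math. Oper. Res.*, Vol. 20, pp. 695–708, 1995.
25. J. Zhang and Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, *SIAM J. Optim.*, Vol. 32, pp. 2319–2346, 2022.
26. L. Zhu and J. Li, Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity, arXiv:2607.08954, 2026.
27. Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.
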